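# Convergence of Payoff-Assessment Learning Is Undecidable in Nine-Player Win–Lose Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the long-run behaviour of adaptive players can be predicted from the payoffs of the game. Each player chooses an action with the highest payoff assessment and moves that assessment toward the payoff he receives. His weighting parameters are constant, or independent and identically distributed with a mild moment condition. We show that no algorithm decides whether such players converge almost surely to a Nash equilibrium from all initial assessments. This holds for weakly acyclic nine-player games with payoffs 0 and 1 whose only pure equilibrium is strict and best for everyone. The property is $\Pi^0_2$-hard, so no effective list of sufficient conditions, or of necessary conditions, is complete. Nor can the probability of convergence from given assessments be approximated. For twelve-player games with payoffs 0 and 1, convergence in probability to the set of pure equilibria is undecidable under ε-greedy experimentation at any vanishing, non-summable rate. It is also undecidable whether all stochastically stable profiles of such a game are equilibria.

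**Keywords:** payoff assessment; Q-learning; strict Nash equilibrium; undecidability; stochastic stability

---

## 1. Introduction

A player who knows nothing about the game he is in can still record how well each of his actions has done. In the model of Sarin and Vahid [1] (SV, hereafter), this record is a payoff assessment. The player takes the action he assesses most highly and then adjusts its assessment toward the realized payoff. The model accounts well for experimental data [2,3]. It is also greedy Q-learning without states, which is used in the study of algorithmic pricing [4].

The basic theoretical question is in which games these players reach an equilibrium. Funai [5] studies it for games with strict Nash equilibria, with a random weight placed on each new payoff. He obtains almost sure convergence if, at every non-equilibrium profile, some player earns strictly less than another of his actions guarantees. He also obtains it if each player's payoff is the same at all non-equilibrium profiles. Random weights help because they keep players from switching in step forever. One may therefore hope that these conditions can be completed to a characterization.

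We show that no effective characterization exists. From any computer program we construct a nine-player game in which SV players converge almost surely, from all initial assessments, if and only if the program halts on every input. Consequently, any correct and effectively given family of sufficient conditions misses some game in which players converge. There is also a game in which convergence is equivalent to the Collatz conjecture. The result holds for constant weights and for independent random weights with, for instance, any fixed bounded density.

The games look favourable to learning. Payoffs are 0 or 1, and there is exactly one pure equilibrium. It is strict and gives everyone 1, so the players' only problem is to coordinate on it. A path of better replies leads to it from every profile, which is enough for other payoff-based procedures to find it [6]. The games even satisfy the first condition of [5] with the strict inequality replaced by a weak one.

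The reason for the result is that unused actions store information. If a player's alternative has a very low assessment, he needs a long run of bad payoffs before he switches to it. The length of this run serves as a stored number, which the other players can compare and multiply. Random weights make these operations inexact. However, the stored numbers can be made to grow faster than the errors, so that only finitely many mistakes are ever made.

Finally, we let players experiment at a rate that vanishes but is not summable, so that every action is tried infinitely often. With three more players, it is undecidable whether the probability of equilibrium play tends to one. The equilibria of these larger games are not strict.

Both constructions use payoff ties. We make no claim about generic games or about games with fewer players.

## 2. Literature Review

The closest work on the model is [5], from which we take the setting of random weighting parameters. Sarin [7] treats the prisoner's dilemma. Leslie and Collins [8] and Cominetti, Melo and Sorin [9] prove convergence under smoothed choice, for particular classes of games or for sufficiently noisy choice. Dolgopolov [10] and Xu and Zhao [11] find the stochastically stable outcomes of Q-learning in the prisoner's dilemma and in Bertrand-style games. They use the theory of perturbed finite Markov chains [12]. Our second theorem shows that, with real-valued assessments, no algorithm does this for all games.

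The closest undecidability result is that of Andrade, Frongillo and Piliouras [13]. They simulate a Turing machine on an invariant submanifold of the continuous-time replicator dynamics, starting from a point that encodes the input. In discrete time they obtain simulations of bounded length. Hirota [14] studies noncomputable basin probabilities, again for the replicator dynamics. Our process runs in discrete time and uses only realized payoffs. It computes for an unbounded time despite random weights, and it recovers from arbitrary initial conditions. This recovery is what allows us to treat global almost sure convergence.

Braverman, Grigo and Rojas [15] show that additive noise of fixed size typically makes long-run behaviour computable. The noise here is multiplicative, so their theorem does not apply.

Several of our tools are borrowed. Two-counter machines are due to Minsky [16]. Their halting from every configuration was shown to be undecidable, and applied to dynamical systems, by Blondel *et al.* [17]; see Kurtz and Simon [18] for the $\Pi^0_2$ form. Soloveichik *et al.* [19] slow down a stochastic computation to make its error probabilities summable. Our three controlling players imitate the master–slave flip-flop of circuit design.

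Section 3 sets out the model and Section 4 states the main result. Section 5 constructs the games, Section 6 adds experimentation, and Section 7 concludes. The longer proofs are in the Appendix.

## 3. Win–Lose Games

Finitely many players play a game in periods $n=1,2,\dots$. Player $i$ has a finite action set and a payoff function $u^i$ with values in $\{0,1\}$. He *wins* when he receives 1 and *loses* when he receives 0.

Player $i$ holds an assessment $Q^i_n(s^i)\in(0,1)$ of each action $s^i$. In period $n$ he chooses an action $s^i_n$ with the highest assessment, which we call a *greedy* action. Ties may be broken by any non-anticipating rule, and all our bounds are uniform in that rule. He then sets

$$Q^i_{n+1}(s^i_n)=(1-\lambda^i_n)\,Q^i_n(s^i_n)+\lambda^i_n\,u^i(s_n)$$

and leaves his other assessments unchanged. A win strictly raises the assessment of the chosen action. Hence a player who wins repeats his action.

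**Assumption 1.** *The weighting parameters $\lambda^i_n\in(0,1)$ are independent across players and periods. The law $\nu^i$ of $\lambda^i_n$ does not depend on $n$, and*

$$\int\big[(\log\lambda)^2+(\log(1-\lambda))^2\big]\,d\nu^i(\lambda)<\infty .$$

The assumption holds for constant weights and for every bounded density. The laws may differ across players. They are fixed in advance and are not part of the input of any algorithm.

Players *end up playing* a profile if they play it in every period from some period on. A *better reply path* is a sequence of profiles in which one player at a time changes his action and strictly gains. A *program* is a Turing machine whose input is a non-negative integer.

## 4. Results

**Theorem 1.** *Fix laws $\nu^1,\dots,\nu^9$ satisfying Assumption 1, and fix $\kappa\in(0,1)$. There is an algorithm that converts any program $U$ into a nine-player win–lose game $G$, with two distinguished profiles $s^0$ and $s^*$, such that:*

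*(i) The profile $s^*$ is the only pure Nash equilibrium. It is strict, every player wins at it, and a better reply path leads to it from every profile.*

*(ii) If $U$ halts on every input, then players end up playing $s^*$ almost surely, from all initial assessments. Moreover, for all $\kappa',\alpha\in(0,1)$ there is $n$ such that, from any initial assessments in $[\kappa',1)$, they play $s^*$ from period $n$ on with probability at least $1-\alpha$.*

*(iii) If $U$ fails to halt on some input, then there is a non-empty open set of initial assessments from which, with probability at least $0.99$, players never play $s^*$ and do not end up playing any profile.*

*(iv) If $U$ fails to halt on input $0$, then the conclusion of (iii) holds for all initial assessments in $[\kappa,1)$ under which $s^0$ is the only greedy profile.*

Part (i) is proved in Section 5, and the other parts in Appendix A. The intuition is as follows.

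Consider a player with two actions, and call the number of consecutive losses he would endure after a win his *patience*. Up to scale and noise, it is the negative logarithm of the assessment of his unused action. Patience can be compared: let two players lose, and see who switches first. It can also be changed. A player who loses for a long time, whatever he does, divides the losses between his two actions, and his patience becomes about half that time. If this time is measured out by $2m$ switches of a second player, the first player acquires $m$ times the patience of the second. Comparison and multiplication are enough to store a counter in the ratio of two patiences.

**Corollary 1.** *Fix nine laws satisfying Assumption 1. Among nine-player win–lose games with property (i), call a game convergent if players end up playing $s^*$ almost surely from all initial assessments.*

*(a) The set of convergent games is $\Pi^0_2$-hard. Neither it nor its complement can be enumerated by an algorithm.*

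*(b) No algorithm, given such a game and rational initial assessments, computes the probability of ending up at $s^*$ to within $0.49$.*

*(c) There is such a game that is convergent if and only if the Collatz conjecture is true.*

**Proof.** By (ii) and (iii), $G$ is convergent exactly when $U$ halts on every input. The set of such programs is $\Pi^0_2$-complete [20], which gives (a).

For (b), let $U$ ignore its input, and choose rational assessments as in (iv). The probability is 1 if $U$ halts and at most $0.01$ otherwise. An approximation would therefore solve the halting problem.

For (c), let $U$, on input $w$, iterate the Collatz map from $w+1$ until it reaches 1. □

## 5. Counter Machine Games

### 5.1. Machines

A *counter machine* has finitely many counters, which hold non-negative integers, and finitely many instructions. An *increment* raises a given counter by one and passes to a given instruction. A *test* passes to one instruction if a given counter is zero; otherwise it lowers that counter by one and passes to another. A destination may also be HALT.

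A *configuration* is an instruction together with values of the counters. A machine is *mortal* if it halts from every configuration. It is *connected* if its flow chart, ignoring counter values, has a path from every instruction to HALT.

The next proposition adapts a known construction [17,18]. We prove it in the form we need.

**Proposition 1.** *From a program $U$ one can compute a connected two-counter machine $M$ that is mortal if and only if $U$ halts on every input. The machine begins with 100 increments, followed by two loops that empty the two counters. If $U$ does not halt on input $0$, the computation that follows these loops is infinite.*

**Proof.** We may take $U$ to be a counter machine [16]. Add an input counter $w$, a budget, a clock and a scratch counter. Let $V$ be the machine that repeats the following cycle.

1. Empty the clock, the scratch counter and the counters of $U$, and raise the budget by one.
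2. Copy $w$ to the input of $U$ and the budget to the clock, preserving the originals.
3. Run $U$, lowering the clock before each instruction. Halt if $U$ halts, and return to step 1 if the clock runs out.

Each inner loop lowers a counter that it does not raise. So from any configuration $V$ halts or reaches the start of step 1. From there it halts exactly when $U$ halts on $w$. Thus $V$ is mortal if and only if $U$ halts on every input.

Following [16], store the counters of $V$ as the exponents of distinct primes in counter 1. Each instruction becomes a block that multiplies by a prime, or divides by it when possible, by transferring counter 1 to counter 2 and back. Begin each block with a check that halts if counter 1 is zero.

From any configuration inside a block, the machine halts or finishes the block with counter 2 empty. It then halts or follows a computation of $V$, in which other prime factors play no role. Hence this machine is mortal exactly when $V$ is. The initial checks make it connected.

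Finally, prefix the 100 increments, the two emptying loops, and an increment of counter 1 leading to step 1 of $V$. This starts $V$ with all its counters zero. □

### 5.2. Timers

Let $A$ be an integer no smaller than the number of instructions of $M$ and no smaller than a constant $A_0$. The constant depends only on the laws and on $\kappa$, and it is chosen in Appendix A.

Six players, called *timers*, have actions $0$ and $1$. They are the *main* timers $X_0,X_1,X_2$ and their *helpers* $Y_0,Y_1,Y_2$. Write $z\in\{0,1\}^6$ for their actions.

The timers' payoffs depend on $z$ and on a *state* $q$ in a finite set $\Sigma$. Each state has an *exit condition* on $z$. We let $\delta(q,z)$ be the next state if this condition holds, and $\delta(q,z)=q$ otherwise.

A timer is *sent to* an action if he wins exactly when he plays it. He is *drained* if he loses whatever he plays. Timers not mentioned in the description of a state are sent to $0$. In a *closing state* all timers are sent to $0$, and the exit condition is $z=\mathbf 0$.

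States are grouped into two kinds of *operations*, each involving two timers $i$ and $j$.

**Copy$(j\to i,m)$** consists of states $q_0,\dots,q_{2m}$ and then a closing state.

- In $q_0$, both timers are sent to $1$. The exit condition is $z_i=1$.
- In $q_r$, for $1\le r\le 2m$, timer $i$ is drained and timer $j$ is sent to $r\bmod 2$. The exit condition is $z_j=r\bmod 2$.

**Race$(i,j)$** begins with a state in which both timers lose if $z_i=z_j=0$ and both win otherwise. The exit condition is $(z_i,z_j)\ne(0,0)$. Timer $i$ is declared first if $z_i=1$, and timer $j$ otherwise. Each outcome leads to its own closing state.

An instruction on counter $j\in\{1,2\}$ is carried out by the following sequence of operations, called a *round*.

1. If the instruction is a test, perform Race$(X_j,X_0)$. The *verdict* is "zero" if $X_j$ is declared first and "positive" otherwise.
2. For $l=0,1,2$, perform Copy$(X_l\to Y_l,A)$. After a zero verdict, use $X_0$ instead of $X_j$ as the source for $Y_j$.
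3. For $l=0,1,2$, perform Copy$(Y_l\to X_l,m_l)$. Here $m_l=4A$ for $l\neq j$, and $m_j$ is given in the table.

| Case | $m_j$ | Intended effect on the patience ratio of $X_j$ to $X_0$ |
|---|---|---|
| Increment | $16A$ | multiplied by $4$ |
| Positive verdict | $A$ | divided by $4$ |
| Zero verdict | $2A$ | reset to $1/2$ |

A counter value $c$ is thus represented by the ratio $4^c/2$.

Each instruction, and each branch of a test, has its own states. The last state of a round leads to the first state of the next instruction, or to a state $h$ if the destination is HALT. In $h$ all timers are sent to $1$, and $\delta(h,z)=h$ for all $z$. For large $A$, a round has at most $A^2$ states, and $K:=|\Sigma|\le A^3$.

### 5.3. Controllers

The other three players are the *controllers*. The *leader* chooses $a\in\Sigma$, the *follower* chooses $b\in\Sigma$, and the *phase player* chooses $p\in\{0,1\}$. The current state is $b$ if $p=0$ and $a$ if $p=1$.

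If $z\ne\mathbf 1$, the timers are paid according to the current state, and the controllers are paid as follows.

| | $p=0$ | $p=1$ |
|---|---|---|
| Leader loses | iff $a\ne\delta(b,z)$ | never |
| Follower loses | never | iff $b\neq a$ |
| Phase player loses | iff $a=\delta(b,z)\ne b$ | iff $b=a$ |

If $z=\mathbf 1$, all timers win. The leader then wins exactly when $a=h$, the follower exactly when $b=h$, and the phase player exactly when $p=0$.

This defines $G$. Let $s^*$ be the profile with $z=\mathbf 1$, $a=b=h$ and $p=0$. Let $s^0$ be the profile with $z=\mathbf 0$, $p=0$, and $a=b$ equal to the first state of the first instruction.

Every action in $G$ wins at some profile and loses at another. Hence $(0,1)$ is exactly the range of initial assessments allowed in [5], and every player's pure maximin payoff is $0$.

**Proposition 2.** *The game $G$ has property (i) of Theorem 1.*

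**Proof.** Everyone wins at $s^*$, and any player who deviates loses. It remains to find better reply paths to $s^*$, since these also exclude other pure equilibria. Whenever $z=\mathbf 1$, the controllers can complete such a path one at a time. So suppose $z\neq\mathbf 1$. Below, a move is skipped if the player is already in place.

If $p=1$, move the follower to $a$ and then the phase player to $0$. If $p=0$ and $b\ne h$, move the timers named in the exit condition until it holds. Then move the leader to $\delta(b,z)$ and the phase player to $1$. Every move turns a loss into a win, and together they advance the state.

Each new round begins with $z=\mathbf 0$, so either timer can be moved in its race. Since $M$ is connected, the state can be steered to $h$. There the timers move to $1$, one at a time. □

## 6. Vanishing Experimentation

Suppose now that in period $n$ each player *experiments* with probability $\epsilon_n$, independently of everything else. An experimenting player chooses uniformly among his actions, and the others choose greedily. Everyone updates the action he has played, as in Section 3. Let $E^*$ denote the set of pure Nash equilibria.

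For a constant rate $\epsilon_n=\epsilon$ and given initial assessments, call a profile $s$ *stochastically stable* if $\limsup_{\epsilon\to0}\limsup_{n\to\infty}\Pr(s_n=s)>0$.

**Theorem 2.** *Fix laws $\nu^1,\dots,\nu^{12}$ satisfying Assumption 1. There is an algorithm that converts any program $U$ that ignores its input into a twelve-player win–lose game $G^+$ with the following properties. For all initial assessments, and all rates with $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$:*

*(i) If $U$ halts, then $\Pr(s_n\in E^*)\to1$.*

*(ii) If $U$ does not halt, then $\limsup_n\Pr(s_n\in E^*)\le1-c$, where $c>0$ depends only on the game and the laws.*

*Furthermore, for all initial assessments, every stochastically stable profile belongs to $E^*$ if and only if $U$ halts.*

**Proof.** See Appendix B. □

Experiments disturb the computation, but rare experiments leave long undisturbed intervals. The three additional players ensure that the computation is occasionally restarted. If $U$ halts, the computation takes up a vanishing part of a typical interval. If it does not, the computation fills the whole interval with probability bounded away from zero.

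## 7. Conclusions and Discussion

Whether payoff-assessment learners coordinate cannot in general be determined from the game. This is so even with nine players who all prefer the same strict equilibrium and can reach it by better replies. Random weights do not remove the difficulty. With twelve players, vanishing experimentation does not remove it either. A complete and effective convergence criterion must therefore restrict the class of games.

The construction needs each player's losing payoffs to be equal, and it needs assessments of unbounded precision. If assessments are rounded to a finite grid, the process is a finite Markov chain and our argument does not apply.

We have not determined the least number of players for which the theorems hold. Nor do we treat the sample-average weights considered in [5], which do not satisfy Assumption 1.

## Appendix

## A. Proof of Theorem 1

Throughout, $O(\cdot)$ hides absolute constants. We use finitely many inequalities that hold once $A$ exceeds a threshold depending only on the laws and on $\kappa$. The constant $A_0$ is the largest of these thresholds.

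### A.1. Depths, Searches and Visits

Let $\mu^i=\mathbb E[-\log(1-\lambda^i_n)]$. The *depth* of an action of player $i$ is $-\log Q^i_n(s^i)/\mu^i>0$. Put

$$\xi^i_n=-\frac{\log(1-\lambda^i_n)}{\mu^i},\qquad \zeta^i_n=-\frac{\log\lambda^i_n}{\mu^i}.$$

A player chooses an action of least depth. A loss adds $\xi^i_n$ to its depth. A win lowers its depth and leaves it at most $\zeta^i_n$. The *patience* of a timer is the larger of his two depths. It never decreases.

Let $\Gamma\ge1$ be the least number such that, for all $i$ and all $n'\le n$,

$$\max\Big\{\xi^i_n,\ \zeta^i_n,\ \Big|\sum_{t=n'}^n(\xi^i_t-1)\Big|\Big\}\le\Gamma n^{2/3}.\tag{1}$$

Centred partial sums of i.i.d. variables with finite variance are almost surely $o(n^{2/3})$, by Kolmogorov's convergence criterion and Kronecker's lemma. Hence $\Gamma<\infty$ almost surely. We require $\Pr(\Gamma>A)\le1/200$.

A *search* is a run of consecutive periods in which a player loses and does not play a certain fixed action, his *target*. Suppose that a search takes place no later than period $n$, and that $E\ge\Gamma n^{2/3}$. The target's depth $d$ stays constant. Each action played has depth at most $d$ before the loss, and so at most $d+E$ after it. The search therefore raises the player's largest depth by at most $E$. No player has more than $K$ actions, so (1) also gives

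$$\text{length of the search}\le K(d+E)+E.\tag{2}$$

A *visit* is a maximal run of periods with the same state $q\neq h$ and with $z\ne\mathbf 1$.

**Lemma 1.** *(a) Unless it is cut short by $z=\mathbf 1$, a visit to $q$ ends with a period in which the exit condition holds, and the next state is $\delta(q,z)$. The controllers' losses in a visit form at most four searches, at most two for each controller. One of these is under way whenever the exit condition holds.*

*(b) Suppose that all initial depths are at most $H$. For the given game, the duration of the first $v$ visits is bounded by a function of $H$, $v$ and $\Gamma$. If $h$ or $z=\mathbf 1$ is reached within $v$ visits, then $s^*$ is played forever after a time that is bounded in the same way.*

**Proof.** (a) While $p$ is constant, the controller whose action is the state wins, so the state is constant. The phase player moves only after a loss, and when he loses the other two controllers win. A move from $p=1$ to $p=0$ therefore has $a=b$ and preserves the state. A move from $p=0$ to $p=1$ changes the state from $b$ to $a=\delta(b,z)\neq b$.

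When an exit condition holds, all timers named in it win. So it continues to hold, with the same next state, for the rest of the visit.

A visit to $q$ thus proceeds as follows. The follower searches for $q$, and then the phase player searches for $0$. Once the exit condition holds, the leader searches for $\delta(q,z)$, and then the phase player searches for $1$. If play begins with $p=0$, the first visit omits the first two searches, but it may include a search by the leader for $q$.

(b) Every period of a visit belongs to one of these searches or to a search by a timer named in the exit condition. That makes at most ten searches in a visit. In period $n$ all depths are at most $d=H+n+\Gamma n^{2/3}$. By (2), a search that runs from period $n$ to period $n'$ satisfies

$$n'-n\le Kd+(K+1)\Gamma (n')^{2/3}.$$

This bounds $n'$ in terms of $n$, $H$ and $\Gamma$. The first claim follows by induction on the number of searches.

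In state $h$ the timers search for $1$. Once $z=\mathbf 1$, the timers win forever and the controllers search for their actions in $s^*$. This adds at most nine searches. □

### A.2. The Operations

In Sections A.2–A.4 we assume that period 1 begins a round. That is, $z=\mathbf 0$ and the state is the first state of an instruction. Then at most two timers are away from $0$ at any time before $h$ is reached, so no visit is cut short. All statements refer to the rounds that take place.

Let $C\ge\Gamma$ bound the initial depths of all the controllers' actions and of each timer's action $0$. Let $B\ge1$ bound the timers' initial patiences. Suppose that round $k$ occupies periods $n_k,\dots,n_{k+1}-1$, and define

$$E_k=C\,n_{k+1}^{2/3},\qquad \eta_k=kA^7E_k .$$

**Lemma 2.** *Consider an operation in round $k$ involving timers $i$ and $j$. Let $T_i,T_j$ be their patiences at its start, let $T_i',T_j'$ be those at its end, and put $T=\max\{T_i,T_j\}$.*

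*(a) Copy$(j\to i,m)$ lasts at most $3mT+\eta_k$ periods, and*

$$mT_j-\eta_k\le T_i'\le mT+\eta_k,\qquad T_j'\le T_j+\eta_k .$$

*(b) Race$(i,j)$ lasts at most $2T+\eta_k$ periods and raises each patience by at most $\eta_k$. If $i$ is declared first, then $T_i\le T_j+\eta_k$. Otherwise $T_j\le T_i+\eta_k$.*

*The patiences of the other timers do not change.*

**Proof.** Write $E=E_k$ and $\Delta=kA^5E$. Up to the end of round $k$, each controller makes at most $2kA^2$ searches, so his depths are at most $3kA^2E$. By (2) and Lemma 1, a visit ends within $O(\Delta)$ periods after its exit condition first holds.

Call a timer *fresh* if his current action has depth at most $E$. This is so after any win, and it is so for all timers at the start of each operation. We use two consequences of (1) for a timer with patience $\tau$.

*Switching.* If he keeps losing, he switches after at most $\tau+O(E)$ losses, and the switch raises his patience by at most $E$. If he starts fresh, the number of losses equals $\tau+O(E)$, because their increments add up to a number in $[\tau-E,\tau+E]$.

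*Draining.* If he starts fresh and is drained for $L$ periods, the sum of his depths becomes $\tau+L+O(E)$. Either the larger depth is still $\tau$, or the smaller one has overtaken it, after which the two differ by at most $E$. In both cases his patience becomes

$$\max\{\tau,(\tau+L)/2\}+O(E).\tag{3}$$

(a) Count time from the start of the operation. Timer $i$ reaches action $1$ at time $T_i+O(E)$, so $q_1$ begins at time $T_i+O(\Delta)$. At that time $i$ is fresh and has patience $T_i+O(E)$. Timer $j$ is sent to $1$ in both $q_0$ and $q_1$, and he gets there at time $T_j+O(E)$. Hence $q_2$ begins at time $T+O(\Delta)$.

Timer $j$ starts each of $q_2,\dots,q_{2m}$ fresh, with patience $T_j+O(mE)$. Since $m\le16A$, each of these visits lasts $T_j+O(\Delta)$ periods. So $i$ is drained for

$$L=T-T_i+(2m-1)T_j+O(A\Delta)$$

periods. In the closing state he switches at most once. By (3),

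$$T_i'=\max\Big\{T_i,\ \tfrac12\big(T+(2m-1)T_j\big)\Big\}+O(A\Delta).$$

The maximum lies between $mT_j$ and $mT$. The closing visit lasts at most $T_i'+O(\Delta)$ periods, so the operation lasts at most $3mT+O(A\Delta)$. Also $T'_j\le T_j+2mE$. Since $\eta_k=A^2\Delta$, all these errors are at most $\eta_k$ for large $A$.

(b) Both timers start fresh and lose until the first switch, say for $L$ periods. The timer declared first has patience $L+O(E)$, and the other has patience at least $L-O(E)$. Each switches at most twice in the operation. Each of the two visits lasts at most $T+O(\Delta)$ periods.

In both operations the other timers play $0$ and win throughout. □

### A.3. Patience Grows Faster Than the Errors

**Lemma 3.** *For every round $k$, we have $\eta_k\le B^{2/3}C^3A^{27+1.5k}$.*

**Proof.** Put $t_k=B+n_k$. By (1), every patience at the start of round $k$ is at most $t_k+E_k$. By Lemma 2, the patiences entering the last three copies are at most $At_k+O(A\eta_k)$. The round therefore lasts at most $(2+9A+144A^2)t_k+O(A^2\eta_k)$ periods. For large $A$,

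$$t_{k+1}\le200A^2t_k+kA^{10}C\,t_{k+1}^{2/3}.$$

One of the two terms on the right is at least $t_{k+1}/2$, so

$$t_{k+1}\le\max\{A^{2.1}t_k,\ 8k^3A^{30}C^3\}.$$

Since $t_1\le2B$, induction gives $t_{k+1}\le BC^3A^{30+2.1k}$. Hence $\eta_k\le kB^{2/3}C^3A^{27+1.4k}$. Finally, $k\le A^{0.1k}$. □

Lemma 2 says little about a timer whose patience is below $\eta_k$. The next lemma shows that such a timer catches up. Let $x_l(k)$ be the patience of $X_l$ at the start of round $k$, and put $\underline x(k)=\min_l x_l(k)$.

**Lemma 4.** *(a) There is a random integer $W\ge0$ with $\mathbb EW\le1/200$ such that $\underline x(k)\ge A^{1.9(k-1-W)}$ for all $k\ge W+2$.*

*(b) If $\underline x(1)\ge x\ge1$, then with probability at least $199/200$ we have $\underline x(k)\ge xA^{1.9(k-1)}$ for all $k$.*

**Proof.** Condition on the history at the start of Copy$(j\to i,m)$. Suppose that either $x=1$ or $T_j\ge x>1$. We claim that

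$$\Pr(T_i'<A^{0.95}x)\le\frac{c_1}{Ax},\tag{4}$$

where $c_1$ depends only on the laws.

Put $c_0=1+\max_l\mathbb E(\xi^l_n+\zeta^l_n)$ and $\ell=\lfloor Ax/c_0\rfloor$. Let $I$ be the interval of periods in which $i$ is drained. Let $J$ be the interval of $\ell$ periods with the same first period. That period is a stopping time, so the weights in $J$ have their original laws. By Chebyshev's inequality, except with probability at most $c_1/(Ax)$,

$$\sum_{t\in J}\xi^i_t\ge\frac\ell2\qquad\text{and}\qquad\sum_{t\in J}(\xi^j_t+\zeta^j_t)<Ax.\tag{5}$$

We check that (5) implies $J\subseteq I$. If $x=1$, this holds because $|I|\ge2m\ge\ell$. Otherwise, consider the $2m-1\ge A$ visits to $q_2,\dots,q_{2m}$. Each follows a win of $j$ in some period $t\in I$. In each, his losses raise a depth from at most $\zeta^j_t$ to at least $x$. So $\sum_{t\in I}(\xi^j_t+\zeta^j_t)\ge Ax$, and $I$ is longer than $J$.

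Under (5), the two depths of $i$ therefore add up to at least $\ell/2$ at the end of $I$. Thus $T_i'\ge\ell/4\ge A^{0.95}x$, which proves (4).

Apply (4) to the first three copies of round $k$, and then, with $A^{0.95}x$ in place of $x$, to the last three. If $x=1$ or $\underline x(k)\ge x>1$, the conditional probability that $\underline x(k+1)<A^{1.9}x$ is at most $\pi/x$, where $\pi=6c_1/A$. Summing over rounds gives (b).

For (a), divide the rounds into *attempts*. An attempt fails in its $r$-th round if that round ends with $\underline x<A^{1.9r}$, and a new attempt then begins. Whatever the past, an attempt fails in its $r$-th round with probability at most $\pi4^{1-r}$. For large $A$, the expected number of attempts is therefore at most 2. Let $W$ be the total number of rounds in failed attempts. Then

$$\mathbb EW\le2\pi\sum_{r\ge1}r4^{1-r}\le1/200 .$$

The attempt that begins with round $W+1$ never fails, which gives the stated bound. □

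### A.4. The Counters

Define the relative error and the *levels* by

$$\rho_k=\frac{\eta_k}{\underline x(k)},\qquad v_j(k)=\log_4\frac{2x_j(k)}{x_0(k)}\quad(j=1,2).$$

Lemmas 3 and 4(a) give

$$\rho_k\le B^{2/3}C^3A^{29+2W-0.4k}\qquad(k\ge W+2).\tag{6}$$

Say that the timers are *ordered* if each helper has at most half the patience of his main timer.

**Lemma 5.** *Suppose that $\rho_k\le0.01$. Then the timers are ordered at the end of round $k$. If they are also ordered at its start, and its instruction concerns counter $j$, then:*

*(a) A zero verdict implies $v_j(k)<0.6$, and a positive verdict implies $v_j(k)>0.4$.*

*(b) Up to an error of at most $10\rho_k$, the level $v_j(k+1)$ equals $v_j(k)+1$ after an increment, $v_j(k)-1$ after a positive verdict, and $0$ after a zero verdict. The other level changes by at most $10\rho_k$.*

**Proof.** Write $\eta=\eta_k$. Let $y$ be the patience of $Y_l$ after step 2 of the round. By Lemma 2, $y\ge A\underline x(k)-\eta\ge\eta$. At the end of the round, $Y_l$ has patience at most $y+\eta\le2y$, and $X_l$ has at least $Ay-\eta\ge(A-1)y$. So the timers are ordered.

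Part (a) follows from Lemma 2(b).

For (b), let $x$ be the patience, at the start of the round, of the source for $Y_l$. Thus $x=x_l(k)$, except that $x=x_0(k)$ when $l=j$ and the verdict is zero. In both cases $x_l(k)\le x+\eta$. Since the timers are ordered, $Y_l$ starts with patience at most $x$. The source has taken part in at most two earlier operations of the round, so Lemma 2(a) gives

$$Ax-\eta\le y\le A(x+2\eta)+\eta .$$

Before step 3, the patience of $X_l$ is at most $x+4\eta\le y$. A second use of Lemma 2(a) gives

$$\Big|\frac{x_l(k+1)}{Am_l\,x}-1\Big|\le4\rho_k .$$

Taking ratios and logarithms, and inserting the values of $m_l$, proves (b). □

Say that play is *accurate from round $k_0$* if the timers are ordered at the start of that round and $\sum_{k\ge k_0}\rho_k\le0.01$. The errors in each level then add up to at most $0.1$.

In such a play, call a counter *aligned* once it has received a zero verdict in some round $k\ge k_0$. Its integer value after that round is $0$. Call a counter aligned from the outset if its level in round $k_0$ is within $0.1$ of a non-negative integer, and take that integer as its value.

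By Lemma 5 and induction, the level of an aligned counter stays within $0.2$ of the value obtained by applying the subsequent instructions to it. A value of $0$ then excludes a positive verdict, and a value of at least $1$ excludes a zero verdict. Hence **every verdict on an aligned counter is correct**.

### A.5. Parts (ii)–(iv)

**Part (ii).** Here $M$ is mortal. Suppose first that period 1 begins a round. By (6) and Lemma 5, play either reaches $h$ before some round $k_0\geq W+2$ or is accurate from that round, where $k_0$ is bounded in terms of $B$, $C$ and $W$. The levels in round $k_0$ are bounded above in the same terms, because $x_0(k_0)\ge1$ and the proof of Lemma 3 bounds every patience.

At the start of any round $k\ge k_0$, form a configuration of $M$ as follows. Take the current instruction, give each aligned counter its value, and give any other counter $j$ the value $\max\{0,\lceil v_j(k)\rceil\}$. As play and machine proceed, the value of an unaligned counter remains at least its level minus $0.1$. By Lemma 5(a), positive verdicts on it are correct.

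Play therefore follows the computation from this configuration until the machine halts or an unaligned counter receives a zero verdict. In the second case that counter becomes aligned, and we form a new configuration. This happens at most twice.

Since $M$ is mortal, the length of a computation is bounded by a function of its initial counter values. A round raises $\max\{0,v_1,v_2\}$ by at most 2. So the total number of rounds is bounded in terms of $B$, $C$ and $W$.

Now take arbitrary initial assessments in $[\kappa',1)$. Their depths are at most some $H$ determined by $\kappa'$. Within $A^2$ visits, play reaches $h$, or $z=\mathbf 1$, or the beginning of a round. In the first two cases Lemma 1(b) applies directly. In the third, the elapsed time and the current depths are bounded in terms of $H$ and $\Gamma$. Restart the clock at this stopping time. The constant $\Gamma'$ given by (1) for the subsequent weights has the same law as $\Gamma$. Apply the preceding argument with $B=C$ equal to the maximum of $\Gamma'$ and the current depths.

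By Lemma 1(b), players play $s^*$ forever after a time bounded in terms of $H$, $\Gamma$, $\Gamma'$ and $W$. The last three are almost surely finite, with tail bounds that do not depend on the initial assessments. This proves both assertions of (ii).

**Part (iii).** Choose a configuration, with counter values $w_1,w_2$, from which $M$ does not halt. For $x\ge4$, consider the initial depths that satisfy the following conditions.

- All depths of the controllers are below 1. Their unique greedy actions are $p=0$ and $a=b$ equal to the first state of the chosen instruction.
- Each timer's action $0$ has depth below 1, and each helper has patience in $(1,2)$.
- We have $4x<x_0(1)<5x$, and $|v_j(1)-w_j|<0.1$ for $j=1,2$.

These conditions define a non-empty open set of assessments. On it the timers are ordered, $\underline x(1)\ge x$, and we may take $B=5\cdot4^{w_1+w_2}x$.

With probability at least $0.99$, we may take $C=A$ and the conclusion of Lemma 4(b) holds. Lemma 3 then gives

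$$\rho_k\le(5\cdot4^{w_1+w_2})^{2/3}\,x^{-1/3}A^{32-0.4k}.$$

For large $x$, play is therefore accurate from round 1, with both counters aligned. It follows the infinite computation. So the state changes infinitely often, and $z=\mathbf 1$ never occurs.

**Part (iv).** We require $A\ge\max_i(-\log\kappa)/\mu^i$, so that all initial depths are at most $A$. With probability at least $0.99$, we have $\Gamma\le A$ and $W=0$. Then (6), with $B=C=A$, gives $\rho_k\le A^{33-0.4k}$ for $k\geq 2$. Hence $\sum_{k\ge100}\rho_k\le0.01$, and play is accurate from round 101 by Lemma 5.

The first 100 instructions are increments, so round 101 begins the first emptying loop. Each of the two loops can be left only through a zero verdict. If play stays in a loop forever, it never reaches $h$. Otherwise it leaves the loops with both counters aligned at $0$, and it follows the infinite computation of Proposition 1. In both cases the conclusion of (iii) holds. □

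## B. Proof of Theorem 2

### B.1. The Game

Choose $\lambda_0\in(0,1/2)$ such that each of the twelve laws gives positive probability to $\Lambda=[\lambda_0,1-\lambda_0]$. Choose an integer $r$ with $(1-\lambda_0)^r<\lambda_0$, and put $\kappa=\lambda_0^{r+2}$. Let $G$ be the game of Theorem 1 for $U$ and this $\kappa$.

Add a *rest switch* and a *play switch*, each with actions "on" and "off". Add also a *caller*, who either is silent or names a switch together with one of its actions. The caller wins exactly when he is silent. A switch loses exactly when he is named together with the action he is not playing.

The nine original players are paid according to one of three *modes*.

| Mode | Switches | Payoff of original player $i$ |
|---|---|---|
| Rest | rest on | always wins |
| Start | rest off, play off | wins iff he plays his action in $s^0$ |
| Play | rest off, play on | as in $G$ |

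This defines $G^+$. By Theorem 1(i), a profile is a Nash equilibrium exactly when all twelve players win.

The caller's assessment of silence never falls, and his other assessments fall with every use. Almost surely, therefore, silence is his only greedy action from some period on. We examine intervals that begin arbitrarily late. At the cost of a probability that tends to zero, we may assume that this period has already passed.

### B.2. Restarts

Put $L=K\lceil1+\log\kappa/\log(1-\lambda_0)\rceil$. Working backward from period $n$, divide time into consecutive *windows*, in each of which $\sum_t\epsilon_t\in[1,2]$. Any fixed number of windows exists for large $n$, and their starting time tends to infinity with $n$. Let $\bar\epsilon$ be the largest rate in these windows. We assume that $\bar\epsilon<1/(L+2)$, so that each window has more than $L+2$ periods.

A *step* is the following event on two consecutive windows.

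- The first window contains exactly one experiment, by a prescribed player on a prescribed action.
- The second window contains no experiment.
- All weights lie in $\Lambda$ in the period of the experiment and in the next $L$ periods.

The probability of a step is bounded below by a positive constant that depends only on the game and the laws. Steps on disjoint pairs of windows are independent.

To *set* a switch to an action, use $r$ steps in which he experiments on that action, followed by one step in which the caller names him and that action. After the first $r$ steps, his assessment of that action exceeds $1-\lambda_0$. If he plays it when he is named, he wins. Otherwise he loses, and his other assessment falls below $1-\lambda_0$. In both cases he then plays the chosen action until he next experiments or is named.

A *restart* is the following sequence of steps.

1. Set the rest switch on.
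2. Set the play switch off.
3. Let each original player experiment on each of his actions.
4. Set the rest switch off.
5. Set the play switch on. In the last step, impose no condition on the weights after the period of the experiment.

A restart occupies a fixed number of windows. Its probability is at least some $c_2>0$ that depends only on the game and the laws.

**Lemma 6.** *In the period after the last experiment of a restart, the mode is play, all assessments of the original players are at least $\kappa$, and their only greedy profile is $s^0$.*

**Proof.** Once he has been named in part 2, the play switch prefers "off". He then wins with it for $L$ periods with weights in $\Lambda$. This multiplies $1-Q(\text{off})$ by at most $(1-\lambda_0)^L<\lambda_0^r$. His $r$ experiments in part 5 multiply $1-Q(\text{on})$ by at least $\lambda_0^r$. So "off" remains his only greedy action until he is named again. Up to that time, play mode occurs in parts 3–5 only in those $r$ isolated periods.

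Part 3 takes place in rest mode, so after it all assessments of the original players are at least $\lambda_0$. Fix one of these players, and call his action in $s^0$ his target. In parts 4 and 5 the target can lose only in the $r$ periods just mentioned. Its assessment therefore stays at least $\lambda_0^{r+1}$.

Whenever start mode follows an experiment, he reaches the target after at most $L$ losses, by the choice of $L$. Hence all his losses in parts 4 and 5, up to the last experiment, occur with weights in $\Lambda$. Any other action loses only when it is greedy, and thus assessed at least as highly as the target. So its assessment stays at least $\lambda_0^{r+2}=\kappa$.

In the period of the last experiment, the mode is start and all nine players win at $s^0$. Thus $s^0$ is their only greedy profile in the next period, in which the play switch turns on. □

### B.3. The Two Cases

**Suppose that $U$ does not halt.** With probability at least $c_2$, a restart occupies the windows that end at period $n$. After its last experiment, the original players play $G$ without experiments up to period $n$, and their weights have the original laws. By Lemma 6 and Theorem 1(iv), with conditional probability at least $0.99$ they do not play $s^*$ in period $n$. Hence, as $n\to\infty$,

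$$\Pr(s_n\notin E^*)\ge0.99\,c_2-o(1).\tag{7}$$

**Suppose that $U$ halts.** Fix $\alpha>0$. Take consecutive blocks of windows ending at $n$, each with as many windows as a restart. Take enough blocks that at least one is a restart with probability at least $1-\alpha$. The expected number of experiments in a window is at most 24. So there is a number $R$ such that, with probability at least $1-\alpha$, the blocks contain at most $R$ experiments. Neither the number of blocks nor $R$ depends on $n$ or on the rates.

Condition on all the experiments, which are independent of the weights. The period after the last experiment of the first restart is then a stopping time. By Lemma 6, the original players' assessments are at least $\kappa$ at that time. The remaining experiments divide the periods up to $n$ into at most $R$ stretches without experiments.

Within a stretch both switches win, so the mode is constant. Suppose that the original players enter a stretch with assessments at least $\kappa'>0$. Then there is a time bound, depending on $\kappa'$ but not on the rates, within which they all win or the stretch ends, except with probability $\alpha/(2R)$. This is immediate in rest mode. It follows from (2) in start mode, and from Theorem 1(ii) in play mode.

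Once they all win, they continue to win for the rest of the stretch, and no assessment falls. Their assessments can thus fall in only a bounded number of periods of the stretch, and in the at most $R$ periods with experiments that follow it. Except with a further probability $\alpha/(2R)$, they enter the next stretch with assessments above some $\kappa''>0$ that does not depend on the rates.

By induction over the stretches, there is a number $L'$, independent of $n$ and of the rates, with the following property. Except with probability $\alpha$, everyone wins in every stretch from its $L'$-th period on. The probability of an experiment in the last $L'$ periods up to $n$ is at most $12L'\bar\epsilon$. Therefore, as $n\to\infty$,

$$\Pr(s_n\notin E^*)\le3\alpha+12L'\bar\epsilon+o(1).\tag{8}$$

If $\epsilon_n\to0$, then $\bar\epsilon\to0$ as $n\to\infty$. Since $\alpha$ is arbitrary, (8) gives (i), while (7) gives (ii).

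For a small constant rate, both bounds hold with $\bar\epsilon=\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. If $U$ halts, (8) shows that no profile outside $E^*$ is stochastically stable. If $U$ does not halt, (7) shows that one of the finitely many profiles outside $E^*$ is stochastically stable. □
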